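# A TWO-POINT PROOF OF THE MINIMAX THEOREMS FOR PARTIALLY ORDERED BIAS BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the minimax aggregation of interval estimates whose unknown bias bounds respect a known partial order. Anonymous (2026) solved this problem in closed form, determined the sharp oracle ratio under subadditivity, and proved that the solution is Lipschitz stable. Their analysis begins by characterizing the epigraph of the worst-case loss. We give shorter proofs of all three theorems that bypass this step. The minimax ratio is the supremum, over two instances consistent with the data, of the distance between their targets divided by the sum of their oracle errors. The closed form follows from this identity by exchanging two suprema, the upper bound on the ratio by the triangle inequality, and stability by adding a constant to the bias bounds. The proofs are self-contained and cover intervals of zero width. They also remove the convexity assumption from the stability theorem.

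## 1 INTRODUCTION

When an estimator is tuned without validation data, one can often quantify the uncertainty of each candidate but only rank the bounds on their biases. With several hyperparameters, even this ranking is partial. Anonymous (2026), henceforth the *source paper*, asks how closely one can then match an oracle that knows the bias bounds. The optimal rule is called *Optimal Aggregation of Confidence Intervals* (OACIS), and its worst-case error ratio is the *minimax inefficiency*.

The main theorem of the source paper gives closed forms for both. Its proof first establishes three auxiliary lemmas and both directions of an epigraph characterization. It then solves the resulting constraints, with separate uniqueness arguments for inefficiency equal to one and greater than one. Two further theorems build on the closed form. One bounds the inefficiency sharply. The other proves stability, using Rademacher's theorem, gradient estimates, and a limiting argument at the boundary.

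We shorten this development by changing its order. We eliminate the *aggregate* first, before using any property of the intervals or the partial order. What remains is a comparison between two hidden instances. This gives:

- the closed form, without the epigraph characterization or the case distinction for uniqueness;
- the sharp bound, without the closed form and with one extremal construction for all orders; and
- a stronger stability theorem, without differentiation or a boundary argument.

**Paper organization.** Section 2 credits the ideas we use, and Section 3 fixes the model. Section 4 states the results and outlines the arguments. Its three theorems carry the same numbers as in the source paper. Section 5 concludes. The complete proofs are in Sections A to C and invoke no outside result.

## 2 RELATED WORK

**Adaptation to unknown bias bounds.** Selection along a total order goes back to Lepskii (1991) and was developed for black-box estimates by Su et al. (2020) and Tucker & Lee (2021). In a Gaussian model, Armstrong et al. (2024) minimize a ratio to oracle risk and reduce it to a weighted minimax problem by exchanging suprema.

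**The original analysis of OACIS.** The closest work is the source paper, whose proofs are the only earlier ones we know. The model and the three theorems are due to its authors, apart from our strengthening of the third. We also retain several of their devices: choosing surrogates as nearest points, obtaining uniqueness from a tight pair or a minimal element, and comparing two candidates through their meet. Our extremal input is a simplification of their two examples. They too use pairwise intersection of intervals, but only after computing the epigraph.

**Two-point formulas.** For a real-valued target, the optimal worst-case error is half the diameter of the set of values consistent with the data (see Traub et al., 1988). Lemma 4.1 is a weighted form of this classical fact. For finitely many points it is the pairwise formula for the weighted one-center problem (Dearing & Francis, 1974), and its proof is the familiar argument behind Lipschitz extension (McShane, 1934). The moduli of continuity of Donoho & Liu (1991) and Cai & Low (2005) are statistical counterparts. We claim no novelty for the principle. Our contribution is to apply it directly to the hidden instances and to derive the three theorems from it.

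## 3 PROBLEM SETUP

Fix a finite poset $(\mathcal V,\preceq)$ with at least two elements. An *input* $\mathcal I=(m,u)\in\mathbb R^{\mathcal V}\times\mathbb R_{\ge0}^{\mathcal V}$ specifies the intervals $I_v=[m_v-u_v,\,m_v+u_v]$. An *instance* $\mathfrak s=(\theta,\eta,b)$ consists of a target $\theta\in\mathbb R$, surrogates $\eta\in\mathbb R^{\mathcal V}$, and bias bounds $b\in\mathbb R_{\ge0}^{\mathcal V}$. It is *compatible* with $\mathcal I$ when it meets the following two assumptions.

**Assumption I: Coverage.** $\eta_v\in I_v$ for all $v$.

**Assumption II: Ordered bias bounds.** $|\eta_v-\theta|\le b_v$ for all $v$, and $b_w\le b_v$ whenever $w\preceq v$.

Compatible instances always exist: take $\eta=m$ and a large constant vector $b$.

**Objective.** The *oracle error* of an instance is
$$\rho:=\min_{v\in\mathcal V}(u_v+b_v).$$
(The source paper writes $\theta^\star$ and $R^\star$ for our $\theta$ and $\rho$.) Quantities belonging to a second instance $\mathfrak s'$ are primed. Suprema and infima over instances range over the compatible ones.

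**Definition 3.1 (Inefficiencies).** *The worst-case inefficiency of $x\in\mathbb R$ and the minimax inefficiency are*
$$\bar\alpha(x;\mathcal I):=\sup_{\mathfrak s}\frac{|x-\theta|}{\rho},\qquad \bar\alpha^\star(\mathcal I):=\inf_{x\in\mathbb R}\bar\alpha(x;\mathcal I).$$
*A point attaining the infimum is an optimal aggregate, written $\bar\theta^\star(\mathcal I)$.*

As in the source paper, $0/0=1$ and $a/0=\infty$ for $a>0$. We apply these conventions to every quotient. Under them, $a/c$ remains nondecreasing in $a\ge0$ and nonincreasing in $c\ge0$.

## 4 MINIMAX ANALYSIS

We start with an identity whose proof uses no structure of the set of compatible instances.

**Lemma 4.1 (Two-point formula).** *For every input,*
$$\bar\alpha^\star(\mathcal I)=\sup_{\mathfrak s,\mathfrak s'}\frac{|\theta-\theta'|}{\rho+\rho'}.\tag{1}$$
*If $y=\bar\alpha^\star(\mathcal I)$ is finite, optimal aggregates exist and are exactly the points $x$ with*
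$$\sup_{\mathfrak s}(\theta-y\rho)\le x\le\inf_{\mathfrak s}(\theta+y\rho).\tag{2}$$

The proof, in Section A.1, amounts to clearing denominators. To state the main theorem, put
$$L_v:=\max_{w\preceq v}(m_w-u_w),\qquad R_v:=\min_{w\preceq v}(m_w+u_w),$$
$$\mu_v:=\frac{L_v+R_v}2,\qquad \delta_v:=\frac{R_v-L_v}2,\qquad \delta_v^\pm:=\max\{0,\pm\delta_v\},\qquad h_v:=u_v+\delta_v^-,$$
and abbreviate $N_{vw}:=|\mu_v-\mu_w|+\delta_v^++\delta_w^+$.

**Theorem 4.1 (Closed form).** *The value $y=\bar\alpha^\star(\mathcal I)$ is finite exactly when $\mu_v=\mu_w$ for all $v,w$ with $h_v=h_w=0$. In that case,*
$$y=\max\left(\{1\}\cup\left\{\frac{N_{vw}}{h_v+h_w}: v\ne w,\ h_v+h_w>0\right\}\right),\tag{3}$$
*and there is exactly one optimal aggregate, namely*
$$\bar\theta^\star(\mathcal I)=\max_v\,(\mu_v+\delta_v^+-yh_v)=\min_v\,(\mu_v-\delta_v^++yh_v).\tag{4}$$

*Proof sketch.* In (1), first fix the candidates $v,w$ used by the two oracles. Each additional unit of bias then adds one unit to both the largest possible numerator and the denominator, which moves the quotient toward $1$. Only the smallest biases and the limit $1$ matter, and this gives (3). A maximizing pair, with $v=w$ allowed, determines the aggregate. See Section A.2. □

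### 4.1 Boundedness

In this subsection, $\mathcal V$ is a meet-semilattice, so any $v,w$ have a greatest lower bound $v\wedge w$. For $\kappa\ge1/2$, let $\mathbb I_\kappa$ be the set of inputs whose radii are *$\kappa$-subadditive*, meaning that $u_{v\wedge w}\le\kappa(u_v+u_w)$ for all $v,w$.

**Theorem 4.2 (Sharp bound).** *Let $\kappa\ge1/2$. Put $\lambda=\min\{\kappa,1\}$ if the order is total, and $\lambda=\kappa$ otherwise. Then*
$$\sup_{\mathcal I\in\mathbb I_\kappa}\bar\alpha^\star(\mathcal I)=2\lambda.$$

*Proof sketch.* If the two oracles in (1) choose $v$ and $w$, both targets are close to $m_{v\wedge w}$. For equality, start with all intervals equal to $[-1,1]$ and shrink at most two of them toward opposite endpoints. See Section B. □

### 4.2 Stability

For inputs $\mathcal I=(m,u)$ and $\mathcal I'=(m',u')$, the block distance of the source paper is
$$\|\mathcal I'-\mathcal I\|_{\rm blk}:=\|m'-m\|_\infty+\|(u'-u)_+\|_\infty+\|(u-u')_+\|_\infty,$$
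where $(\cdot)_+$ takes positive parts coordinatewise.

**Theorem 4.3 (Stability without convexity).** *On any finite poset, two inputs with finite minimax inefficiencies satisfy*
$$|\bar\theta^\star(\mathcal I')-\bar\theta^\star(\mathcal I)|\le\max\{\bar\alpha^\star(\mathcal I),\bar\alpha^\star(\mathcal I')\}\,\|\mathcal I'-\mathcal I\|_{\rm blk}.$$
*In particular, $\bar\theta^\star$ is $M$-Lipschitz on every set of inputs on which $\bar\alpha^\star\le M<\infty$.*

*Proof sketch.* An instance for one input can be converted into an instance for the other. The target stays the same, and the oracle error grows by at most the block distance. Now apply (2). See Section C. □

*Remark 4.1 (The gain over convex classes).* The source paper proves the last assertion for convex sets, which is a real restriction. Let $\mathcal V=\{0,1,2\}$, with $0$ below the incomparable elements $1$ and $2$. Take $I_0=[-1,1]$, $I_1=\{t\}$, and $I_2=\{-t\}$. By Theorem 4.1, the minimax inefficiencies at $t=0,1,3$ are $1,\infty,2$, respectively. Theorem 4.3 therefore compares the inputs at $t=0$ and $t=3$, although no convex class of bounded inefficiency contains both.

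## 5 CONCLUSION

The minimax inefficiency is determined by pairs of instances that the data cannot distinguish. Starting from this fact, we obtained the closed form, the sharp bound, and the stability of OACIS by elementary arguments. The stability constant turns out to depend only on the two inputs being compared, and not on the inputs between them.

## A PROOFS OF THE TWO-POINT FORMULA AND THE CLOSED FORM

### A.1 Proof of Lemma 4.1

We compare both sides of (1) with a finite level $y\ge0$. If some instance has $\rho=0$, both sides are at least $1$, so in that case we need only consider $y\ge1$. We may then clear all denominators, including zero ones.

Thus $\bar\alpha(x;\mathcal I)\le y$ means that $|x-\theta|\le y\rho$ for all $\mathfrak s$, which is (2). Such an $x$ exists if and only if $\theta-y\rho\le\theta'+y\rho'$ for all $\mathfrak s,\mathfrak s'$, that is, if and only if the right side of (1) is at most $y$. Both claims follow. □

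### A.2 Proof of Theorem 4.1

**One candidate.** Fix $v$. A pair $(\theta,b_v)$ with $b_v\ge0$ extends to a compatible instance if and only if
$$\operatorname{dist}(\theta,I_w)\le b_v\qquad\text{for all }w\preceq v.\tag{5}$$
Necessity follows from $|\theta-\eta_w|\le b_w\le b_v$. For sufficiency, let each $\eta_w$ be the point of $I_w$ nearest to $\theta$, set $b_w=b_v$ for $w\preceq v$, and give all other $b_w$ one sufficiently large value.

Condition (5) says that $L_v-b_v\le\theta\le R_v+b_v$, or $|\theta-\mu_v|\le\delta_v+b_v$. Writing $b_v=\delta_v^-+e$, the pairs that occur are therefore exactly those with
$$e\ge0\quad\text{and}\quad|\theta-\mu_v|\le\delta_v^++e,\tag{6}$$
and they have $u_v+b_v=h_v+e$.

**The value.** The denominator in (1) is $\min_{v,w}(u_v+b_v+u_w+b'_w)$. Taking the resulting maximum over $v,w$ outside the supremum and using (6), we get
$$\bar\alpha^\star(\mathcal I)=\max_{v,w}\ \sup_{e,e'\ge0}\frac{N_{vw}+e+e'}{h_v+h_w+e+e'}=\max\left\{1,\ \max_{v,w}\frac{N_{vw}}{h_v+h_w}\right\},\tag{7}$$
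because the middle quotient is monotone in $e+e'$ and tends to $1$.

Since $R_v-L_v\le2u_v$, we have $\delta_v^+\le u_v\le h_v$, with equalities when $v$ is minimal. Hence the largest quotient with $v=w$ on the right of (7) is exactly $1$. Also, when $h_v=h_w=0$, the quotient is $|\mu_v-\mu_w|/0$, which is $1$ if $\mu_v=\mu_w$ and $\infty$ otherwise. So (7) gives both the finiteness criterion and (3).

**The aggregate.** Suppose $y=\bar\alpha^\star(\mathcal I)$ is finite, and let $x$ be any optimal aggregate; one exists by Lemma 4.1. Taking $e=0$ in (6) gives instances with $\theta=\mu_v\pm\delta_v^+$ and $\rho\le h_v$. By (2),
$$\mu_v+\delta_v^+-yh_v\le x\le\mu_w-\delta_w^++yh_w\qquad\text{for all }v,w.$$
The value $1$ in (7) is itself attained by a pair, so some pair satisfies $N_{vw}=y(h_v+h_w)$. Label it so that $\mu_v\ge\mu_w$. For this pair the two bounds on $x$ coincide, which proves uniqueness and (4). □

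## B PROOF OF THEOREM 4.2

**Upper bound.** Every input in $\mathbb I_\kappa$ is $\lambda$-subadditive, since $v\wedge w\in\{v,w\}$ in a total order. Given two compatible instances, let $v$ and $w$ attain $\rho$ and $\rho'$, respectively, and put $q=v\wedge w$. As $2\lambda\ge1$,
$$|\theta-\theta'|\le|\theta-m_q|+|m_q-\theta'|\le b_q+b'_q+2u_q\le b_v+b'_w+2\lambda(u_v+u_w)\le2\lambda(\rho+\rho').$$
Every quotient in (1), including $0/0$, is thus at most $2\lambda$.

**Lower bound.** If the order is total, choose $w\prec v$ and set $u_w=1$ and $u_v=1/\lambda-1$. Otherwise, choose incomparable $v,w$ and set $u_v=u_w=1/(2\lambda)$. In both cases $u_v,u_w\in[0,1]$ and $u_v+u_w=1/\lambda$. Define
$$I_v=[1-2u_v,\,1],\qquad I_w=[-1,\,-1+2u_w],\qquad I_z=[-1,1]\quad(z\ne v,w).$$
All radii are at most $1$, and the radii of any two distinct candidates sum to at least $1/\lambda\ge1/\kappa$. This proves $\kappa$-subadditivity for distinct candidates. For equal candidates it follows from $2\kappa\ge1$.

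Every $I_z$ with $z\preceq v$ contains $1$, and every $I_z$ with $z\preceq w$ contains $-1$. By (5), there are compatible instances with $(\theta,b_v)=(1,0)$ and $(\theta',b'_w)=(-1,0)$. Their quotient in (1) is at least $2/(u_v+u_w)=2\lambda$. □

## C PROOF OF THEOREM 4.3

Write $x=\bar\theta^\star(\mathcal I)$, $x'=\bar\theta^\star(\mathcal I')$, and $\varepsilon=\|\mathcal I'-\mathcal I\|_{\rm blk}$. By symmetry, assume that $y:=\bar\alpha^\star(\mathcal I)\ge\bar\alpha^\star(\mathcal I')$.

Every point of $I_v$ lies within $c:=\|m'-m\|_\infty+\|(u-u')_+\|_\infty$ of $I'_v$. Given an instance $\mathfrak s$ compatible with $\mathcal I$, move each $\eta_v$ to the nearest point of $I'_v$ and add $c$ to every $b_v$. The new instance is compatible with $\mathcal I'$ and has the same target. Its oracle error is at most $\rho+c+\|(u'-u)_+\|_\infty=\rho+\varepsilon$. Therefore $|x'-\theta|\le y(\rho+\varepsilon)$.

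Since this holds for every $\mathfrak s$ compatible with $\mathcal I$,
$$\sup_{\mathfrak s}(\theta-y\rho)-y\varepsilon\le x'\le\inf_{\mathfrak s}(\theta+y\rho)+y\varepsilon.$$
By (2) and the uniqueness in Theorem 4.1, the supremum and the infimum both equal $x$. Hence $|x'-x|\le y\varepsilon$. □
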